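# The iteration complexity of an extrapolated fixed-point optimization method can depend on Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rakjarungkiat and Nimana proved strong convergence, without a rate, of an extrapolated method for minimization over common fixed points of cutters. We determine its worst-case complexity on a family of planar problems, in which a quadratic is minimized over a line and two discs that are tangent at its minimizer. With unit relaxation, no momentum and stepsizes at most $1/k$, the number of iterations needed to reach accuracy $\varepsilon$ from the unit ball is of exact order
$$\Big(\min_{q\in\mathbb N}\big(q\varepsilon^2+\operatorname{dist}(q\alpha,\mathbb Z)\big)\Big)^{-1},$$
where $\alpha$ is an explicit function of the radii. Without extrapolation the order is $\varepsilon^{-2}$. On this family, extrapolation therefore improves the order exactly when $\alpha$ is irrational. The complexity exponent equals $1$ for almost every radius, yet takes every value in $[1,2]$ on a dense set of radii. The result also covers the extrapolated cyclic projection method of Cegielski and Censor.

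**Keywords:** cutter; extrapolated method; iteration complexity; lower bound; continued fraction

**Mathematics Subject Classification:** 11J70, 47H09, 65K10, 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem
$$\text{minimize } f(\mathbf x)\quad\text{subject to }\ \mathbf x\in\bigcap_{i=1}^m\operatorname{Fix}T_i \tag{1.1}$$
under two assumptions:

(A1) $f$ is $\eta$-strongly convex and has an $L$-Lipschitz gradient.

(A2) $T_1,\dots,T_m$ are cutters with a common fixed point.

The problem has a unique solution $\mathbf x^*$. Extrapolated methods sweep through $T_1,\dots,T_m$ and then rescale the resulting displacement by a computable factor $\sigma$. We ask how much this factor can improve the order of convergence.

### 1.1. Related works

Gearhart and Koshy [1] introduced extrapolation for cyclic projections onto subspaces. Bauschke et al. [2] showed that it can be slower than the plain iteration. Cegielski and Censor [3] extended it to cutters and proved convergence.

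Prangprakhon and Nimana [4] combined this step with a conjugate gradient variant of Yamada's hybrid steepest descent method [5]. Rakjarungkiat and Nimana [6] then normalized the search direction and removed a boundedness assumption. Their method, MESCoM-CGD, is the one studied here. The convergence theorems in [4, 6] give no rate.

Bargetz et al. [7] obtained linear rates for extrapolated methods under linear regularity, which fails for tangent sets. Borwein, Li and Yao [8] showed that alternating projections between a disc and a tangent half-plane converge at the rate $k^{-1/2}$. Borwein, Li and Tam [9] gave sublinear upper bounds under Hölder regularity. Arefidamghani et al. [10] proved that the circumcentered-reflection method converges linearly for a hyperplane tangent to a strongly convex smooth epigraph, when started on the hyperplane. In these results the order of convergence is governed by the order of contact between the sets.

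Rotations and arithmetic have appeared in the analysis of other methods. Pronzato and Zhigljavsky [11] used the golden ratio to design fast stepsizes for quadratic minimization. Bauschke, Dao and Lindstrom [12] characterized cycling of the Douglas–Rachford method on a nonconvex example by the rationality of a ratio. The closest mechanism we know is in [13, Section 4.4], where the residual direction of nonlinear GMRES in the plane follows a perturbed rotation and the linear rate is a phase average. We know of no earlier convex example in which an irrationality exponent determines the order of convergence of a projection method.

### 1.2. Our contribution

We construct a one-parameter family of problems (1.1), all with the same order of contact. For unit relaxation, no momentum and stepsizes at most $1/k$, Theorem 2.4 gives upper and lower complexity bounds that match at every accuracy. On this family extrapolation can reduce $\varepsilon^{-2}$ to $\varepsilon^{-1}$, never further, and for a dense set of parameters it gains at most a constant factor.

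Section 2 states the example and the theorem, and Section 3 contains the proof. Section 4 draws the arithmetic consequences and adds two lower bounds for fixed starting points. One of these concerns a variant of the example and allows arbitrary momentum.

### 1.3. Mathematical preliminaries

An operator $U$ with a fixed point is a *cutter* if $\langle\mathbf x-U\mathbf x,\mathbf z-U\mathbf x\rangle\le0$ for all $\mathbf x\in\mathcal H$ and $\mathbf z\in\operatorname{Fix}U$. The projection $P_X$ onto a nonempty closed convex set is a cutter and satisfies the demi-closedness principle required in [6].

Put $S_0:=Id$, $S_i:=T_i\cdots T_1$ and $T:=S_m$. Define
$$\sigma(\mathbf y):=\frac{\sum_{i=1}^m\langle T\mathbf y-S_{i-1}\mathbf y,\ S_i\mathbf y-S_{i-1}\mathbf y\rangle}{\|T\mathbf y-\mathbf y\|^2},\qquad T_\sigma\mathbf y:=\mathbf y+\sigma(\mathbf y)(T\mathbf y-\mathbf y), \tag{1.2}$$
with $\sigma:=1$ at common fixed points.

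**Fact 1.1.** [14, Section 4.10] *Under (A2), $\sigma\ge1/(2m)$ and $T_\sigma$ is a cutter. Hence, for every common fixed point $\mathbf z$,*
$$\|T_\sigma\mathbf y-\mathbf z\|^2\le\|\mathbf y-\mathbf z\|^2-\tfrac1{4m^2}\|T\mathbf y-\mathbf y\|^2 .$$

We write $\mathbb T:=\mathbb R/\mathbb Z$ and $|x|_{\mathbb T}:=\operatorname{dist}(x,\mathbb Z)$. For elements of $\mathbb T$ we omit the subscript.

**Fact 1.2.** [15, Chapter 1] *Let $0<\alpha<1/2$.*

*(i) For each $\varepsilon\in(0,1]$ there is $q\in\mathbb N$ with $q\le1/\varepsilon$ and $|q\alpha|_{\mathbb T}\le\varepsilon$.*

*(ii) The convergents $p_n/q_n$ of $\alpha$ are reduced fractions with $1=q_0<q_1<\cdots$ and $q_{n+2}\ge2q_n$. The numbers $\omega_n:=|q_n\alpha-p_n|$ satisfy $1/(2q_{n+1})\le\omega_n\le1/q_{n+1}$. If $\alpha=p_n/q_n$, the list ends and we put $q_{n+1}:=\infty$.*

The *irrationality exponent* $\nu(\alpha)$ of an irrational $\alpha$ is the supremum of all $\nu$ such that $|q\alpha|_{\mathbb T}\le q^{1-\nu}$ for infinitely many $q$. The number $\alpha$ is *badly approximable* if $\inf_q q|q\alpha|_{\mathbb T}>0$.

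**Fact 1.3.** [15] *The exponent $\nu$ equals $2$ almost everywhere and $\infty$ on a residual set. It takes each value in $[2,\infty]$ on a dense set.*

**Fact 1.4.** [16, Chapter 3] *If $\exp(2\pi i\alpha)$ is algebraic and $\alpha$ is real and irrational, then $\nu(\alpha)<\infty$.*

## 2. Algorithm and its convergence

We first recall the method of [6].

---

**Algorithm 1: MESCoM-CGD**

**Initialization:** Choose $\mu\in(0,2\eta/L^2)$, nonnegative sequences $\{\beta_k\}$, $\{\varphi_k\}$, $\{\lambda_k\}$ and a point $\mathbf x^1$. Set $\mathbf d^1:=-\nabla f(\mathbf x^1)$.

**Step 1.** Set $\mathbf v^k:=\mathbf d^k/\max\{1,\|\mathbf d^k\|\}$ and $\mathbf y^k:=\mathbf x^k+\mu\beta_k\mathbf v^k$.

**Step 2.** Set $\mathbf x^{k+1}:=\mathbf y^k+\lambda_k\sigma(\mathbf y^k)(T\mathbf y^k-\mathbf y^k)$.

**Step 3.** Set $\mathbf d^{k+1}:=-\nabla f(\mathbf x^{k+1})+\varphi_{k+1}\mathbf v^k$ and repeat with $k+1$.

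---

**Example 2.1.** Let $\mathcal H=\mathbb R^2$, $a\ge0$ and $f(s,t):=\frac12s^2+t^2$. Let $T_i:=P_{X_i}$ for $i=1,2,3$, where
$$X_1:=\{t=0\},\qquad X_2:=\{a(s^2+t^2)\le t\},\qquad X_3:=\{s^2+t^2\le-t\}.$$
The sets $X_2$ and $X_3$ are discs of diameters $1/a$ and $1$ that touch the line $X_1$ from opposite sides. For $a=0$, $X_2$ is a half-plane. Here $\mathbf x^*=\mathbf 0$, $\eta=1$ and $L=2$. We put
$$Q:=a^2+a+1,\qquad \alpha:=\frac1\pi\arccos\frac1{2\sqrt Q}\in\Big[\frac13,\frac12\Big).$$

**Assumption 2.2.** We have $\mu\in(0,1/2)$ and, for all $k$, $\ 0\le\beta_k\le1/k$, $\ \varphi_k=0$ and $\lambda_k=1$.

**Remark 2.3.** (i) The range of $\mu$ is the full range allowed by Algorithm 1. With $\beta_k=\beta_0/(k+1)$ and $\beta_0\in(0,1]$, all hypotheses of [6, Theorem 2.4] hold.

(ii) With $\beta_k=0$ the objective plays no role, and we obtain the method of [3].

(iii) As in the experiment of [6, Section 4.1], the unconstrained minimizer of $f$ is feasible. The proof also uses that the two curvatures of $f$ have ratio $2$.

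For $\varepsilon\in(0,1]$, define
$$N(\varepsilon):=\sup_{\|\mathbf x^1\|\le1}\min\{k:\|\mathbf x^k-\mathbf x^*\|\le\varepsilon\},\qquad \Delta(\varepsilon):=\min_{q\in\mathbb N}\big(q\varepsilon^2+|q\alpha|_{\mathbb T}\big).$$

**Theorem 2.4.** *Apply Algorithm 1 to Example 2.1 under Assumption 2.2. There are $c,C>0$, depending only on $a$ and $\mu$, such that*
$$\frac c{\Delta(\varepsilon)}\le N(\varepsilon)\le\frac C{\Delta(\varepsilon)}\qquad\text{for all }\varepsilon\in(0,1].$$

## 3. Proof of Theorem 2.4

We attach to each iterate a phase in $\mathbb T$, which advances by approximately $\alpha$ per iteration. The factor $\sigma$ is large only when the phase is near $0$. The complexity is thus determined by the close returns of a perturbed rotation.

The letters $c,C$ denote positive constants that depend only on $a$ and $\mu$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$. We write $\mathbf y^k=(s_k,t_k)$ and $\gamma_k:=\mu\beta_k$. The constant $s_*\in(0,1/2]$ is chosen small enough for Lemmas 3.1 and 3.2.

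**Lemma 3.1.** *Let $\mathbf y=(s,t)$ with $0<s\le s_*$. Then*
$$T\mathbf y=(s-D,-B),\qquad\sigma(\mathbf y)=\frac{t(t+B)+G}{(t+B)^2+D^2},$$
*where $B,D,G$ depend only on $s$ and*
$$B=s^2+O(s^4),\qquad D=2Qs^3+O(s^5),\qquad G=Qs^4+O(s^6).$$

*Proof.* Let $z$ be bounded and $a>0$. The distance from $(s,zs^2)$ to the center of $X_2$, divided by the radius, is $1+2a(a-z)s^2+O(s^4)$. For $X_3$ the corresponding ratio is $1+2(1+z)s^2+O(s^4)$. For points outside the respective discs, it follows that
$$\begin{aligned}P_{X_2}(s,zs^2)&=\big(s-2a(a-z)s^3+O(s^5),\ as^2+O(s^4)\big),\\ P_{X_3}(s,zs^2)&=\big(s-2(1+z)s^3+O(s^5),\ -s^2+O(s^4)\big).\end{aligned}\tag{3.1}$$
Since $S_1\mathbf y=(s,0)$, we obtain, also for $a=0$,
$$S_2\mathbf y=\big(s-2a^2s^3+O(s^5),\ as^2+O(s^4)\big),\qquad S_3\mathbf y=\big(s-2Qs^3+O(s^5),\ -s^2+O(s^4)\big).$$
The first term in the numerator of (1.2) is $t(t+B)$. The other two are independent of $t$ and equal $-as^4+O(s^6)$ and $(1+a)^2s^4+O(s^6)$. $\square$

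To define the phase, let
$$W(\xi):=\sqrt Q\,\frac{\sin\pi\xi}{\sin\pi(\xi-\alpha)}.$$
This is a Möbius function of $\tan\pi\xi$, hence a diffeomorphism from $\mathbb T$ onto the projective line $\mathbb R\cup\{\infty\}$. By compactness it is bi-Lipschitz for the chordal metric:
$$|\xi-\xi'|\asymp\frac{|w-w'|}{\sqrt{(1+w^2)(1+w'^2)}},\qquad w=W(\xi),\ w'=W(\xi'). \tag{3.2}$$
We have $W(0)=0$ and $W(\alpha)=\infty$. The identity $2\sqrt Q\cos\pi\alpha=1$ gives
$$W(\xi+\alpha)=1-Q/W(\xi). \tag{3.3}$$
When $0<s_k\le s_*$, the *phase* $\xi_k\in\mathbb T$ is defined by $W(\xi_k)=1+t_k/B(s_k)$.

For $k\ge2$, define $R_k:\mathbb T\to\mathbb T$ by
$$W(R_k\xi)-1=\frac{1-2\gamma_k}{(1-\gamma_k)^2}\,\big(W(\xi)-1\big).$$
Dilations about $w=1$ form a smooth flow on the projective line. The factor above lies in $[8/9,1]$ and equals $1+O(k^{-2})$. Therefore
$$|R_k\xi-\xi|\le Ck^{-2},\qquad|\log R_k'(\xi)|\le Ck^{-2}. \tag{3.4}$$

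**Lemma 3.2.** *There are constants $C_1>1$ and $H_0>0$ such that the following holds whenever $0<s_k\le s_*$.*

*(i) We have $\|\mathbf x^{k+1}\|\le C_1s_k$ and $s_{k+1}=(1-\gamma_{k+1})(1-e_k)s_k$, where*
$$0<e_k\le\frac23,\qquad e_k\asymp\frac{s_k^2}{s_k^2+|\xi_k|^2}.$$
*In particular, $s_k/4\le s_{k+1}<s_k$.*

*(ii) If $|\xi_k|\ge H_0s_k$, then $\xi_{k+1}=R_{k+1}(\xi_k+\alpha+\delta_k)$ with $|\delta_k|\le C(s_k^2+s_ke_k)$.*

*Proof.* We drop the index $k$ and put
$$w:=W(\xi),\qquad g:=G/B^2=Q+O(s^2),\qquad\rho:=D/B=2Qs+O(s^3).$$
By Lemma 3.1, $\mathbf x^{k+1}=((1-e)s,t')$, where
$$\sigma=\frac{w^2-w+g}{w^2+\rho^2},\qquad e=\frac{\sigma D}s,\qquad\frac{t'}B=w-1-\sigma w=\frac{(w-1)\rho^2-gw}{w^2+\rho^2}.$$

(i) The last quotient is $O(1/s)$, so $\|\mathbf x^{k+1}\|\le C_1s$. For small $s_*$ this gives $\|\mathbf d^{k+1}\|\le1$, and hence
$$s_{k+1}=(1-\gamma_{k+1})(1-e)s,\qquad t_{k+1}=(1-2\gamma_{k+1})t'.$$
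Put $E:=\sigma\rho^2/g$. Then $e=\frac12E(1+O(s^2))$ and
$$E=\frac{\rho^2}{w^2+\rho^2}+\frac{\rho^2(w^2-w)}{g(w^2+\rho^2)}\le1+O(s),$$
so $e\le2/3$. Since $Q\ge1$, we have $w^2-w+g\asymp1+w^2$. By (3.2),
$$\frac{s^2}e\asymp\frac{w^2+s^2}{1+w^2}=s^2+(1-s^2)\frac{w^2}{1+w^2}\asymp s^2+|\xi|^2 .$$
The final assertion uses $\gamma_{k+1}\le1/4$.

(ii) The formula for $\sigma$ gives $wt'/B=-g(1-E)$. Thus
$$W(\xi_{k+1})-1=\frac{1-2\gamma_{k+1}}{(1-\gamma_{k+1})^2}\cdot\frac{-\kappa Q}w,\qquad\kappa=\frac{1-E}{(1-e)^2}\big(1+O(s^2)\big).$$
Because $E=2e+O(s^2)$, the first-order terms cancel and $\kappa=1+O(e^2+s^2)$. For large $H_0$ and small $s_*$, part (i) ensures that $\kappa\in[1/2,2]$.

Define $\delta\in(-1/2,1/2]$ by $W(\xi+\alpha+\delta)=1-\kappa Q/w$. By (3.2) and (3.3),
$$|\delta|\le\frac{C|\kappa-1||w|}{\sqrt{\big(w^2+(w-\kappa Q)^2\big)\big(w^2+(w-Q)^2\big)}}\le\frac{C|\kappa-1||w|}{1+w^2}\le C(e^2+s^2)|\xi|.$$
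Finally, $e|\xi|\le Cs$ by (i). $\square$

Since $s_ke_k\le s_k-s_{k+1}$, part of the phase error telescopes. Suppose that $0<s_k\le s_*$ and $|\xi_j|\ge H_0s_j$ for $k\le j<l$. Lemma 3.2 and (3.4) give a constant $C_0\ge1$ such that
$$|\xi_l-\xi_k-(l-k)\alpha|\le C_0\big(s_k-s_l+(l-k)(s_k^2+k^{-2})\big). \tag{3.5}$$
Put $H:=\max\{H_0,C_0+2\}$, and call an index $j$ a *hit* if $|\xi_j|\le Hs_j$. Then (3.5) holds whenever $[k,l)$ contains no hit.

**Lemma 3.3.** *We have $\|\mathbf x^{k+1}\|\le\|\mathbf y^k\|\le\|\mathbf x^k\|$. There is a constant $k_0$ such that $\|\mathbf y^k\|\le s_*$ whenever $k\ge k_0$ and $\|\mathbf x^1\|\le1$.*

*Proof.* Step 1 multiplies each coordinate by a number in $(0,1]$. By Fact 1.1,
$$\|\mathbf x^{k+1}\|^2\le\|\mathbf y^k\|^2-\tfrac1{36}\|T\mathbf y^k-\mathbf y^k\|^2.$$
The continuous map $T$ fixes only $\mathbf 0$, because $\|T\mathbf y\|^2\le\|\mathbf y\|^2-\sum_i\|S_i\mathbf y-S_{i-1}\mathbf y\|^2$. Hence $\|T\mathbf y-\mathbf y\|$ has a positive minimum on $\{s_*\le\|\mathbf y\|\le1\}$, which bounds the time spent in this set. $\square$

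If $s_{k_0}=0$, then $\mathbf x^{k_0+1}=\mathbf 0$. The algorithm also commutes with the reflection $s\mapsto-s$. For the upper bound, including the next two lemmas, we may therefore assume that $0<s_k\le s_*$ for all $k\ge k_0$.

**Lemma 3.4.** *For each $A\ge1$ there is $c_A>0$ with the following property. Let $p/q$ be a reduced fraction with $|q\alpha-p|\le1/q$. If $k\ge\max\{k_0,q\}$ and $s_k\le A/q$, then*
$$s_{k+nq}^{-2}\ge c_Anq^2\qquad\text{for all }n\in\mathbb N.$$

*Proof.* Lemma 3.2(i) gives $s_{j+1}^{-2}-s_j^{-2}\ge c/(s_j^2+|\xi_j|^2)$. The hypotheses persist when $k$ increases. It thus suffices to find $j\in[k,k+q)$ with $|\xi_j|\le C_A/q$.

Any hit has this property. If there is no hit, choose $0\le i<q$ with $|\xi_k+ip/q|\le1/q$. Then (3.5) gives
$$|\xi_{k+i}|\le\big(2+C_0(A+A^2+1)\big)/q.\qquad\square$$

The next lemma shows that a rational approximation with error $\omega$ can delay the method for only $O(1/\omega)$ iterations.

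**Lemma 3.5.** *There is a constant $K\ge1$ with the following property. Let $p/q$ be reduced with $0<\omega:=|q\alpha-p|\le1/q$. If $k\ge k_0$ and*
$$C_0q(s_k^2+k^{-2})\le\omega/2, \tag{3.6}$$
*then $s_j\le K\omega$ for some $j\in[k,k+C/\omega]$.*

*Proof.* By Lemma 3.2(i), there is $c_1\in(0,1]$ such that
$$|\xi_j|\le2Hs_j\quad\Longrightarrow\quad s_j\ge(1+c_1)s_{j+1}. \tag{3.7}$$
Put $K:=1/c_1$. Suppose that $s_j>K\omega$ for all $j\in[k,l]$. We show that $l-k\le C/\omega$.

Condition (3.6) implies $s_k\le1/q$. Let $\varsigma$ be the sign of $q\alpha-p$. If $j\ge k$ and $[j,j+q)$ contains no hit, then (3.5) provides a real number $u_j$ with
$$\varsigma\xi_{j+q}=\varsigma\xi_j+u_j\ \text{ in }\mathbb T,\qquad|u_j-\omega|\le\omega/2+C_0(s_j-s_{j+q}). \tag{3.8}$$

*Step 1: an interval $[j',j'']\subset[k,l]$ without hits has length at most $C/\omega$.*

Since $q\le1/\omega$, we may assume that $j''-j'\ge q$. For $0\le i<q$, (3.5) and (3.6) give
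$$|\xi_{j'+i}-\xi_{j'}-ip/q|\le\tfrac32\omega+C_0/q\le H/q.$$
Choose $i$ so that $\varsigma(\xi_{j'}+ip/q)$ has a representative in $[-(H+1)/q,-H/q]$, and put $j:=j'+i$. Then $\varsigma\xi_j$ has a representative $z_0\in[-(2H+1)/q,0]$.

As long as $j+(n+1)q\le j''$, set $z_{n+1}:=z_n+u_{j+nq}$, so that $z_n$ represents $\varsigma\xi_{j+nq}$. If $z_n\le0$, then $z_n<-Hs_{j+nq}$, because $j+nq$ is not a hit. Moreover,
$$u_{j+nq}\le\tfrac32\omega+C_0s_{j+nq}\le Hs_{j+nq}.$$
By induction, every $z_n$ is nonpositive. On the other hand, (3.8) gives $z_n\ge z_0+n\omega/2-C_0/q$. Hence $nq\le C/\omega$ for the last $n$, and $j''-j'\le(n+2)q\le C/\omega$.

*Step 2: if $j\le l$ is a hit and $[j-nq,j)\subset[k,l]$ contains no hit, then $s_{j-nq}\ge(1+c_1)^ns_j$.*

Put $r_i:=s_{j-iq}$. Summing (3.8) gives
$$|\xi_{j-iq}|\le Hr_0+\tfrac32i\omega+C_0r_i\qquad(1\le i\le n).$$
Suppose that $r_{i-1}\ge(1+c_1)^{i-1}r_0$. Then $r_i\ge(1+c_1)^{i-1}K\omega\ge i\omega$, so $|\xi_{j-iq}|\le2Hr_i$. By (3.7), $r_i\ge(1+c_1)r_{i-1}$. The claim follows by induction.

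*Step 3: conclusion.*

If $[k,l]$ contains no hit, Step 1 finishes the proof. Otherwise, let $j_1<\dots<j_M$ be its hits. Put $j_0:=k-1$ and $n_i:=\lfloor(j_i-j_{i-1}-1)/q\rfloor$. Step 2 and (3.7) give
$$s_{j_{i-1}+1}\ge(1+c_1)^{n_i+1}s_{j_i+1}\ge(1+c_1)^{(j_i-j_{i-1})/q}s_{j_i+1}.$$
Multiplying these inequalities, we obtain
$$(1+c_1)^{(j_M-k)/q}\le\frac{s_k}{s_{j_M+1}}\le\frac4{q\omega}.$$
Thus $j_M-k\le Cq\log(4/(q\omega))\le C/\omega$. Step 1 bounds $l-j_M$. $\square$

For the lower bound, we select a slow orbit by averaging over the phase.

**Lemma 3.6.** *There is a constant $\vartheta>0$ with the following property. Let $p\in\mathbb Z$, $q,n\in\mathbb N$ and $\varepsilon>0$ satisfy*
$$n\big(q\varepsilon^2+|q\alpha-p|\big)\le\vartheta .$$
*Then some starting point with $\|\mathbf x^1\|\le1/2$ gives $\varepsilon<s_n<s_*$ and $\operatorname{dist}(\xi_n,\frac1q\mathbb Z)>\frac1{8q}$.*

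*Proof.* The constants below do not depend on $\vartheta$, which is taken sufficiently small. For $1\le j\le n$, put
$$\bar s_j:=2\varepsilon\prod_{i=j+1}^n(1-\gamma_i)^{-1}.$$
Since $1-\mu/i\ge(1-1/i)^\mu$, we have $\bar s_j\le2\varepsilon(n/j)^\mu$. As $\mu<1/2$, it follows that
$$\bar s_j\le2\sqrt{\vartheta/(qj)}<s_*,\qquad\sum_{j=1}^n\bar s_j^2\le C\vartheta/q. \tag{3.9}$$

*Step 1: reference phases.* Let $F_j(\xi):=R_{j+1}(\xi+\alpha)$. By (3.4), there is a constant $\Lambda\ge1$ such that all compositions $F_l\cdots F_j$ and their inverses are $\Lambda$-Lipschitz. For $\zeta\in\mathbb T$, define $\zeta_1,\dots,\zeta_n$ by $\zeta_n=\zeta$ and $\zeta_{j+1}=F_j(\zeta_j)$. When $\zeta$ is uniformly distributed, each $\zeta_j$ has density at most $\Lambda$. By (3.4), there is also an integer constant $C_2\ge1$ with
$$|\zeta_j+(n-j)p/q-\zeta|\le C_2/j+\vartheta/q. \tag{3.10}$$

Put $J:=16C_2q$ and $b_j:=1/(16\Lambda J)+2H\bar s_j$. Let $\Omega$ be the set of $\zeta$ such that
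$$\operatorname{dist}(\zeta,\tfrac1q\mathbb Z)\ge\frac1{4q},\qquad|\zeta_1-\alpha|\ge\frac1{16\Lambda},\qquad|\zeta_j|\ge b_j\quad(1\le j\le n).$$
The first condition holds on a set of measure $1/2$. By (3.9) and (3.10), it implies $|\zeta_j|\ge1/(8q)\ge b_j$ for all $j>J$. The second condition excludes measure at most $1/8$. The conditions with $j\le J$ exclude measure at most
$$2\Lambda\sum_{j\le\min\{J,n\}}b_j\le\tfrac18+C\sqrt\vartheta\le\tfrac14.$$
Hence $\Omega$ has measure at least $1/8$. Furthermore,
$$\int_\Omega|\zeta_j|^{-2}\,d\zeta\le2\Lambda/b_j\le C\min\{q,1/\bar s_j\}.$$
Together with (3.9), this allows us to fix $\zeta\in\Omega$ with
$$\sum_{j=1}^n\frac{\bar s_j^2+q\bar s_j^3}{|\zeta_j|^2}\le C\vartheta. \tag{3.11}$$

*Step 2: the actual orbit.* Put $s_1:=\bar s_1$ and $t_1:=B(s_1)(W(\zeta_1)-1)$. The second condition defining $\Omega$ gives $|W(\zeta_1)|\le C$. Therefore
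$$\mathbf x^1:=\Big(\frac{s_1}{1-\gamma_1},\frac{t_1}{1-2\gamma_1}\Big)$$
has norm at most $C\sqrt\vartheta\le1/2$. It produces $\mathbf y^1=(s_1,t_1)$ and $\xi_1=\zeta_1$. By Lemma 3.2(i), $0<s_j\le\bar s_j$ for $j\le n$.

We claim that $|\xi_j-\zeta_j|\le1/(32\Lambda J)$ for all $j\le n$. Suppose this holds for $j\le l$, where $l<n$. For these $j$ we have $|\xi_j|\ge|\zeta_j|/2\ge Hs_j$. Thus Lemma 3.2(ii) applies, and $e_j\le C\bar s_j^2/|\zeta_j|^2$. Since $\xi_{j+1}=F_j(\xi_j+\delta_j)$, the Lipschitz bound, (3.9) and (3.11) give
$$|\xi_{l+1}-\zeta_{l+1}|\le\Lambda\sum_{j\le l}|\delta_j|\le C\sum_{j\le l}\Big(\bar s_j^2+\frac{\bar s_j^3}{|\zeta_j|^2}\Big)\le\frac{C\vartheta}q\le\frac1{32\Lambda J}.$$
This proves the claim, and with it the assertion about $\xi_n$. Finally, (3.11) gives
$$s_n=2\varepsilon\prod_{j<n}(1-e_j)\ge2\varepsilon(1-C\vartheta)>\varepsilon.\qquad\square$$

*Proof of Theorem 2.4.* For the lower bound, let $q$ attain $\Delta(\varepsilon)$, let $p$ be an integer nearest to $q\alpha$, and put $n:=\lfloor\vartheta/\Delta(\varepsilon)\rfloor$. If $n\ge1$, Lemmas 3.3 and 3.6 give an orbit with $\|\mathbf x^k\|\ge s_n>\varepsilon$ for all $k\le n$. In all cases,
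$$N(\varepsilon)\ge n+1\ge\vartheta/\Delta(\varepsilon).$$

For the upper bound, orbits that reach $\mathbf 0$ by time $k_0+1$ are covered because $\Delta\le2$. For the other orbits we use the convergents of $\alpha$. Let $\tau_n$ be the first index $k\ge\max\{k_0,q_n\}$ with $s_k\le K/q_n$. Then $\tau_0=k_0$.

Suppose that $\tau_n<\infty$ and $\omega_n>0$. By Lemma 3.4 with $A=K$ and by $q_n\omega_n\le1$, condition (3.6) holds at $k=\tau_n+q_n\lceil C/(q_n\omega_n)\rceil$ for a sufficiently large constant $C$. Lemma 3.5 then gives
$$s_j\le K\omega_n\le K/q_{n+1}\quad\text{for some }j\in[\tau_n,\tau_n+C/\omega_n]. \tag{3.12}$$
By Fact 1.2(ii), $\tau_{n+1}\le\tau_n+Cq_{n+1}$. Summing, we get $\tau_n\le Cq_n$ for every convergent.

Choose $n$ with $K/q_{n+1}\le\varepsilon/C_1<K/q_n$. Then $q_n\le C/(q_n\varepsilon^2)$, so Lemma 3.4 gives $0<s_j\le\varepsilon/C_1$ for some $j\le C/(q_n\varepsilon^2)$. If $\omega_n>0$, then (3.12) gives the same inequality for some $j\le C/\omega_n$. Since $\|\mathbf x^{j+1}\|\le C_1s_j$, we conclude that
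$$N(\varepsilon)\le\frac C{q_n\varepsilon^2+\omega_n}\le\frac C{\Delta(\varepsilon)}.\qquad\square$$

## 4. Some consequences and further lower bounds

### 4.1. The gain from extrapolation

In this subsection we keep Example 2.1 and Assumption 2.2. We begin with the method without extrapolation, which behaves as in [8].

**Proposition 4.1.** *If $\sigma$ is replaced by $1$ in Algorithm 1, the worst-case complexity is of exact order $\varepsilon^{-2}$ for every $a\ge0$.*

*Proof.* Lemma 3.3 remains valid. For $0<s_k\le s_*$, Lemma 3.1 gives $\|\mathbf x^{k+1}\|\asymp s_k$ and $s_{k+1}=(1-\gamma_{k+1})(1-e_k)s_k$ with $e_k=D(s_k)/s_k\asymp s_k^2$. Thus $s_{k+1}^{-2}-s_k^{-2}\ge c$, which proves the upper bound.

Since $1-\gamma_{k+1}\ge(k/(k+1))^\mu$, we also have
$$(k+1)^{-2\mu}s_{k+1}^{-2}\le k^{-2\mu}\big(s_k^{-2}+Ce_ks_k^{-2}\big). \tag{4.1}$$
For $\mathbf x^1=(s_*,0)$, summation gives $s_k^{-2}\le Ck$, which proves the lower bound. $\square$

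For the extrapolated method, define the *complexity exponent*
$$\chi(a):=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}.$$

**Corollary 4.2.** *For every $a\ge0$ we have $c\varepsilon^{-1}\le N(\varepsilon)\le C\varepsilon^{-2}$. Moreover:*

*(i) $N(\varepsilon)\asymp\varepsilon^{-2}$ if $\alpha$ is rational, and $N(\varepsilon)=o(\varepsilon^{-2})$ otherwise.*

*(ii) $N(\varepsilon)\asymp\varepsilon^{-1}$ if and only if $\alpha$ is badly approximable.*

*(iii) If $\alpha$ is irrational, then $\chi(a)=2-2/\nu(\alpha)$.*

*(iv) $\chi=1$ almost everywhere, $\chi=2$ on a residual set, and $\chi$ takes each value in $[1,2]$ on a dense subset of $[0,\infty)$.*

*(v) $\chi(a)<2$ for every rational $a>0$.*

*Proof.* Fact 1.2(i) gives $\varepsilon^2\le\Delta(\varepsilon)\le2\varepsilon$, which proves the first assertion.

(i) The quantity $\Delta(\varepsilon)/\varepsilon^2=\min_q(q+|q\alpha|_{\mathbb T}/\varepsilon^2)$ is bounded for rational $\alpha$. Otherwise it tends to infinity as $\varepsilon\to0$.

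(ii) For irrational $\alpha$, use $q\varepsilon^2+|q\alpha|_{\mathbb T}\ge2\varepsilon\sqrt{q|q\alpha|_{\mathbb T}}$, with equality at $\varepsilon^2=|q\alpha|_{\mathbb T}/q$. Rational $\alpha$ is covered by (i).

(iii) If $\nu>\nu(\alpha)$, then $|q\alpha|_{\mathbb T}\ge c_\nu q^{1-\nu}$ for all $q$, with some $c_\nu\in(0,1]$. Splitting at $q=\varepsilon^{-2/\nu}$ gives $\Delta(\varepsilon)\ge c_\nu\varepsilon^{2-2/\nu}$. If $1<\nu<\nu(\alpha)$, then $\Delta(\varepsilon)\le2\varepsilon^{2-2/\nu}$ at $\varepsilon=q^{-\nu/2}$ for infinitely many $q$.

(iv) The map $a\mapsto\alpha$ is a diffeomorphism from $[0,\infty)$ onto $[1/3,1/2)$. Apply (iii) and Fact 1.3.

(v) The number $z=\exp(2\pi i\alpha)$ satisfies $z+z^{-1}=1/Q-2$, which is rational and not an integer. Hence $z$ is algebraic but not a root of unity. Apply (iii) and Fact 1.4. $\square$

For instance, $a=0$ gives $\alpha=1/3$, and $a=\frac12\big(\sqrt{3+2\sqrt5}-1\big)$ gives $\alpha=2/5$. In both cases extrapolation gains at most a constant factor, whereas for $a=1$ it gains a power of $\varepsilon$.

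### 4.2. Lower bounds for fixed starting points

The starting point in Lemma 3.6 depends on the accuracy. For rational $\alpha$, this dependence can be removed at the cost of a logarithm.

**Proposition 4.3.** *In Example 2.1, under Assumption 2.2, let $\alpha$ be rational. For a nonempty open set of starting points,*
$$\|\mathbf x^k-\mathbf x^*\|\ge\frac c{\sqrt k\,\log k}\qquad\text{for all }k\ge2.$$

*Proof.* Write $\alpha=p/q$ in lowest terms and put $h_j:=\operatorname{dist}(\xi_j,\frac1q\mathbb Z)$. We choose a large number $A\ge8q$ and then a large integer $n$. The constants in the induction below depend on neither.

By Lemma 3.6 with $\varepsilon^2=\vartheta/(qn)$ and by continuity, there is a nonempty open set of starting points in the unit ball with $0<s_n<s_*$, $s_n^{-2}\le Cn$ and $1/h_n<8q$. Corollary 4.2 gives $s_j\le Cj^{-1/2}$.

Put $\ell_j:=1+\log(j/n)$, and suppose that $1/h_j\le A\ell_j$ for $n\le j\le k$. For large $n$, the ratios $j^{-1/2}/h_j^2$ are then uniformly as small as we wish. Hence $Hs_j\le h_j^2$, and Lemma 3.2(ii) and (3.4) give
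$$|h_{j+1}-h_j|\le C(s_j^2+s_je_j+j^{-2})\le h_j/2.$$
Consequently,
$$\frac1{h_{j+1}}-\frac1{h_j}\le C\Big(\frac{s_j^2}{h_j^2}+e_j+j^{-3/2}\Big).$$
If $j+q-1\le k$, then (3.5) provides $i\in[j,j+q)$ with $|\xi_i|\le2h_j$. Since $s_i\ge4^{-q}s_j$, we get $s_j^2/h_j^2\le Ce_i$. Each $i$ is used at most $q$ times. For the remaining fewer than $q$ indices, $s_j^2/h_j^2\le1$. Summing yields
$$\frac1{h_{k+1}}\le C\Big(1+\sum_{j=n}^ke_j\Big)\le C\Big(1+\log\frac{s_n}{s_{k+1}}\Big).$$

Inequality (4.1) also holds here, by Lemma 3.2(i), and $e_js_j^{-2}\le CA^2\ell_j^2$. Summing it gives
$$s_{k+1}^{-2}\le CA^2k\ell_k^2. \tag{4.2}$$
Since $s_n^2\le C/n$, we obtain $1/h_{k+1}\le C(\log A+\ell_k)\le A\ell_{k+1}$ for large $A$. By induction, (4.2) holds for all $k\ge n$. Lemma 3.3 completes the proof. $\square$

Finally, we visit the line last and use an objective with $\nabla f(\mathbf x^*)\ne\mathbf 0$. In this variant, no choice of momentum or of nonincreasing stepsizes allowed in [6] gives fast convergence.

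**Proposition 4.4.** *Let $a=1$, $(T_1,T_2,T_3)=(P_{X_2},P_{X_3},P_{X_1})$ and $\lambda_k=1$. There are $\eta\in(0,1)$ and a nonempty open set of starting points such that, for $f(s,t)=\frac12(s-1)^2+\frac\eta2t^2$,*
$$\|\mathbf x^k-\mathbf x^*\|\ge\tfrac1{10}(\mu\beta_k)^{1/3}\qquad\text{for all }k.$$
*This holds for every $\mu\in(0,2\eta)$, every nonincreasing $\{\beta_k\}\subset(0,1]$ and every $\{\varphi_k\}\subset[0,\infty)$. In particular, $\sum_k\beta_k=\infty$ implies $\sum_k\|\mathbf x^k-\mathbf x^*\|^3=\infty$.*

*Proof.* Put $I:=[-2,-1]\cup[2,5]$ and $I':=[-1.6,-1.1]\cup[2.4,4.1]$. Let $\mathbf y=(s,zs^2)$ with $z\in I$ and small $s>0$, and write $T_\sigma\mathbf y=(s_+,z_+s_+^2)$. The first projection is active exactly when $z<0$. Formulas (3.1) and (1.2) give the following values, each up to $O(s^2)$:

| Range of $z$ | $\sigma(\mathbf y)$ | $(s-s_+)/s^3$ | $z_+$ |
|---|---|---|---|
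| $[2,5]$ | $(z^2+z+1)/z^2$ | $2(1+z)\sigma$ | $-1-1/z$ |
| $[-2,-1]$ | $(z^2-z+3)/z^2$ | $2(3-z)\sigma$ | $1-3/z$ |

For sufficiently small $r>0$ and all $0<s\le2r$, we therefore have
$$z_+\in I',\qquad s-60s^3\le s_+\le s-s^3, \tag{4.3}$$
and both bounds are increasing in $s$. Take $\eta:=r^3/2$, so that $\gamma_k\le r^3$.

We show by induction that
$$\mathbf x^k=(s,zs^2)\quad\text{with }z\in I'\text{ and }\gamma_k^{1/3}/10\le s\le r.$$
For $k=1$ this holds on the open set given by $r/2<s<r$ and $z\in\operatorname{int}I'$.

Suppose it holds up to $k$. The vectors $-\nabla f(\mathbf x^j)$, $j\le k$, lie in the convex cone $\{|v_2|\le v_1\}$ and have first coordinate at least $1/2$. The same is then true of $\mathbf d^k$, so the first coordinate of $\mathbf v^k$ lies in $[1/2,1]$. Since $\gamma_k\le1000s^3$, for small $r$ we have $\mathbf y^k=(\tilde s,\tilde z\tilde s^2)$ with
$$s+\gamma_k/2\le\tilde s\le r+r^3,\qquad\tilde z=z+O(s)\in I.$$
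Now (4.3) gives $z_+\in I'$ and $s_+\le r$. With $u:=\gamma_k^{1/3}/10+\gamma_k/2\le\gamma_k^{1/3}/5$, it also gives
$$s_+\ge u-60u^3\ge\gamma_k^{1/3}/10\ge\gamma_{k+1}^{1/3}/10.\qquad\square$$

## 5. Conclusions

For Example 2.1 under Assumption 2.2, the worst-case complexity of MESCoM-CGD is determined, up to constants, by the rational approximations of one angle. An arbitrarily small change in one radius can move the complexity exponent to any value in $[1,2]$. Hence no rate theorem whose exponent depends continuously on the radii can certify an exponent below $2$ on this family, although the true exponent is $1$ almost everywhere.

We have not determined the exact complexity for nonzero momentum or for $\lambda_k\ne1$. We also leave open whether a single starting point always attains the exponent $2-2/\nu(\alpha)$.
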